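# Two-Step CAViaR Model Selection: A Short Proof of a Corrected Oracle Theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive Lasso | CAViaR model | generated regressors | oracle property

**ABSTRACT**

Cai, Fang, and Tian (2024) select a conditional autoregressive value at risk (CAViaR) model by an adaptive Lasso quantile regression on estimated quantile lags. We give a short proof of their oracle theorem whose only outside limit theorems are the ergodic theorem and the martingale central limit theorem. We assume fixed dimensions, stationary ergodic data, square integrable regressors, a bounded conditional error density that is continuous at zero, nonsingular design matrices, and the original tuning rates. Like the original proof, ours takes the first-step linear model to be exact. The printed theorem needs corrections to the scaling of the loss and to the limiting covariance. Examples show that these corrections are necessary and that exactness of the first step cannot simply be dropped.

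## 1 | Introduction

The CAViaR model of Engle and Manganelli (2004) lets a conditional quantile depend on its own lags. These lags are unobserved, which complicates both estimation and the choice of orders. Xiao and Koenker (2009) used a preliminary quantile fit to estimate GARCH quantiles in two steps. Chen and Chan (2011) combined a preliminary fit with the adaptive Lasso of Zou (2006) to select ARMA models. Recently, Cai, Fang, and Tian (2024), henceforth CFT, proposed a procedure of this kind for CAViaR models. Their main result, Theorem 2, is its oracle property.

The difficulty is that estimated regressors enter a nonsmooth loss. CFT take consistency from Xiao and Koenker (2009), invoke a Bahadur representation with an estimated design, and split the score into four terms. They then appeal to Wu and Liu (2009) and to the epi-convergence theory of Geyer (1994). General results on quantile regression with generated regressors are given by Chen, Galvao, and Song (2021) and Bhattacharya (2020). The latter avoids a separate consistency proof by convexity, but uses bracketing and maximal inequalities, and treats independent data without a penalty. Even with observed regressors, the usual oracle proofs combine a limit theorem for convex processes with a further argument for sparsity (Wu and Liu 2009; Zou and Yuan 2008).

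In this article, three elementary observations replace these tools.

1. The second-step loss is the loss of one larger quantile regression, whose regressors involve no estimation, evaluated along a random affine map.
2. A single first-moment bound shows that this loss has a stochastically bounded local Lipschitz constant. The bound makes the quadratic expansion uniform, and it also yields exact zeros.
3. One inequality at one random point gives consistency, the rate and the linear representation together. It serves for the first-step, pilot and penalized estimators alike.

The resulting proof needs no empirical process inequality, no argmin or epi-convergence theorem, and not even the convexity lemma of Pollard (1991). It holds in fixed dimension for stationary ergodic data, under second moments, a bounded error density continuous at zero, nonsingular design matrices, an exact first-step model and CFT's tuning rates. The theorem cannot be proved exactly as printed. We prove the version to which CFT's own argument leads, and list the differences in Remark 2.

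The ingredients have precedents. Writing fitted regressors as a linear transformation of the first-step regressors is familiar from two-stage least absolute deviations (Amemiya 1982; Powell 1983). We use the identity of Knight (1998) and localize along a segment as in Hjort and Pollard (1993, Lemma 2) and Bühlmann and van de Geer (2011, Chapter 6). Our sparsity step is the exact penalty principle (Clarke 1983), applied to the comparison used by Fan and Li (2001). The contribution is the short argument that results from combining them.

Section 2 gives the model, the estimators and the theorems. Section 3 presents two counterexamples, and Section 4 concludes. The complete proofs are in Appendices A and B.

## 2 | Model Framework

### 2.1 | Model Setup

Let $Y_t$ be a component of a process indexed by the integers, and let $\mathcal F_t$ be generated by the values of that process before time $t$. The covariates $X_t\in\mathbb R^p$ and the first-step regressors $M_t\in\mathbb R^{d+1}$ are fixed measurable functions of this past. Our $M_t$ includes the constant and is CFT's $\overline{\mathbf M}_t$. For a fixed $\tau\in(0,1)$, the conditional $\tau$th quantile of $Y_t$ given $\mathcal F_t$ satisfies

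$$
q_t=\alpha_0+\sum_{i=1}^p\alpha_iX_{t,i}+\sum_{j=1}^q\beta_jq_{t-j}=Z_t^\top\theta, \tag{1}
$$

where $Z_t=(1,X_t^\top,q_{t-1},\dots,q_{t-q})^\top$ and $\theta=(\alpha_0,\dots,\alpha_p,\beta^\top)^\top$. The dimensions $p,q,d\ge0$ are fixed. Write

$$
\varepsilon_t=Y_t-q_t,\qquad \psi_t=\tau-I(\varepsilon_t\le0),\qquad Q_\tau(e)=e\{\tau-I(e\le0)\}.
$$

### 2.2 | Model Selection Procedure

The first step is the quantile regression of $Y_t$ on $M_t$ over $1\le t\le T$. Denote its coefficient by $\hat a$, put $\hat q_t=M_t^\top\hat a$, and obtain $\hat Z_t$ from $Z_t$ by replacing each $q_{t-j}$ with $\hat q_{t-j}$.

With $m=\max\{p,q\}+1$, the second-step loss is

$$
\ell_T(\vartheta)=\sum_{t=m}^TQ_\tau(Y_t-\hat Z_t^\top\vartheta).
$$

Let $\tilde\theta$ minimize $\ell_T$. Given $\eta>0$, $\lambda_T>0$ and a pilot estimator $\check\theta$, such as $\tilde\theta$, the adaptive Lasso estimator is

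$$
\hat\theta\in\arg\min_\vartheta\Big\{\ell_T(\vartheta)+\lambda_T\sum_j|\check\theta_j|^{-\eta}|\vartheta_j|\Big\}. \tag{2}
$$

We use $0^{-\eta}=\infty$ and $\infty\cdot0=0$, so an infinite weight forces a zero coefficient. Each of these problems is a feasible linear program that is bounded below, so a minimizer exists. Any measurable choice is allowed.

The iterated procedure starts from $\hat\theta^{(0)}=\tilde\theta$ and obtains $\hat\theta^{(k)}$ from (2) with pilot $\hat\theta^{(k-1)}$.

### 2.3 | Asymptotic Theory

#### 2.3.1 | Notations and Assumptions

**Assumptions:**

**C1.** The underlying process is strictly stationary and ergodic, and $E\|X_t\|^2+E\|M_t\|^2<\infty$.

**C2.** Given $\mathcal F_t$, the error $\varepsilon_t$ has a density $h_t$ that is continuous at zero and bounded by a constant $\bar h$.

**C3.** The matrices $B=E[h_t(0)M_tM_t^\top]$ and $D=E[h_t(0)Z_tZ_t^\top]$ are nonsingular.

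**C4.** There is a vector $a$ such that $q_t=M_t^\top a$.

By C2, $E(\psi_t\mid\mathcal F_t)=0$ and $E(\psi_t^2\mid\mathcal F_t)=\tau(1-\tau)$. By C1 and C4, $E\|Z_t\|^2<\infty$. Define

$$
\Gamma=\sum_{j=1}^q\beta_jE[h_t(0)Z_tM_{t-j}^\top],\qquad K_t=Z_t-\Gamma B^{-1}M_t,\qquad \Psi=E[K_tK_t^\top],
$$

and

$$
v_T=\sqrt T(\hat a-a),\qquad \xi_T=\frac1{\sqrt T}\sum_{t=m}^T\psi_tZ_t-\Gamma v_T .
$$

Let $\mathcal A=\{j:\theta_j\ne0\}$. A subscript $\mathcal A$ selects a subvector or a principal submatrix, and $D_{\mathcal A}^{-1}$ means $(D_{\mathcal A})^{-1}$.

**Remark 1.** Assumptions C1–C3 are weaker than the corresponding parts of CFT's A2, A3, A5 and A6, since a stationary strongly mixing process is ergodic. Assumption C4 is not on their list, but their proofs use it in the form $\hat q_t-q_t=M_t^\top(\hat a-a)$; see the proof of their Lemma 3.

We do not use their A1, the mixing rate, the lower bound on the density, the Lipschitz condition A4, moments above the second, or invertibility of $\Psi$. Their A7, namely $v_T=O_p(1)$, is proved below.

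#### 2.3.2 | Oracle Properties

**Theorem 1.** *Under Assumptions C1–C4, $v_T=O_p(1)$ and the following hold.*

1. *Asymptotic representation:* $\sqrt T(\tilde\theta-\theta)=D^{-1}\xi_T+o_p(1)$.
2. *Asymptotic normality:* $\sqrt T(\tilde\theta-\theta)\xrightarrow{\mathcal L}N\big(0,\tau(1-\tau)D^{-1}\Psi D^{-1}\big)$.

**Theorem 2 (Oracle).** *Let Assumptions C1–C4 hold, and let $\lambda_T/\sqrt T\to0$ and $\lambda_TT^{(\eta-1)/2}\to\infty$. Take any pilot with $\sqrt T(\check\theta-\theta)=O_p(1)$, for instance $\tilde\theta$. Then the following hold.*

1. *Asymptotic normality:*
$$
\sqrt T(\hat\theta_{\mathcal A}-\theta_{\mathcal A})=D_{\mathcal A}^{-1}\xi_{T,\mathcal A}+o_p(1)\xrightarrow{\mathcal L}N\big(0,\tau(1-\tau)D_{\mathcal A}^{-1}\Psi_{\mathcal A}D_{\mathcal A}^{-1}\big).
$$
2. *Sparsity:* $P(\hat\theta_{\mathcal A^c}=0)\to1$.

*The minimizer of $\ell_T$ subject to $\vartheta_{\mathcal A^c}=0$ has the same representation and limit.*

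The representations and the sparsity statement remain valid for any other first-step estimator with $v_T=O_p(1)$. Only the normal limits use the particular form of $\hat a$.

**Corollary 1.** *Under C1–C4 and the tuning rates of Theorem 2, its conclusions hold for $\hat\theta^{(k)}$ after any number $k\ge1$ of iterations with the same $\lambda_T$. The number $k$ may depend on $T$ and on the data.*

**Remark 2.** Besides making C4 explicit, we correct the printed statements in three places. Example 1 shows that each correction is needed.

(a) The loss in (2) is a sum. CFT display an average, but their tuning rates and the local expansion in their proof belong to the sum.

(b) CFT define $\Psi$ as $\lim T^{-1}\sum_t\sum_sE[K_tK_s^\top]$. The factor $\psi_t\psi_s/\{\tau(1-\tau)\}$ is missing inside the expectation. With it, the cross terms vanish and the limit is our $\Psi$.

(c) CFT state the oracle covariance as $\tau(1-\tau)(D^{-1}\Psi D^{-1})_{\mathcal A}$. The representation reached in their proof gives the covariance in Theorem 2 instead. The two agree when $D$ is block diagonal with respect to $\mathcal A$ and $\mathcal A^c$, but not in general.

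## 3 | Two Examples

**Example 1.** Let $Y_t=1+\varepsilon_t$ with independent standard normal errors, and let $\tau=1/2$. Take $p=1$, $q=0$, $X_t=2I(Y_{t-1}>1)$ and $M_t=Z_t=(1,X_t)^\top$. Assumptions C1–C4 hold, with

$$
\theta=(1,0)^\top,\qquad \Gamma=0,\qquad \Psi=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad D=\frac{\Psi}{\sqrt{2\pi}} .
$$

Theorem 2 gives the intercept the asymptotic variance $\pi/2$, which is that of the sample median. The submatrix formula in Remark 2(c) gives $\pi$. The printed definition of $\Psi$ gives an infinite first entry, because the first coordinate of $K_t$ equals one.

Finally, take $\eta=1$ and $\lambda_T=T^{1/4}$, which satisfy the rate conditions. The averaged loss is 1-Lipschitz in each coordinate, while both penalty slopes $\lambda_T/|\tilde\theta_j|$ diverge. With the averaged loss, therefore, $P(\hat\theta=0)\to1$, although the true intercept is one.

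**Example 2.** Assumption C4 cannot simply be dropped. Let $\{U_t\}$ and $\{\varepsilon_t\}$ be independent sequences of independent standard normal variables. Put $\tau=1/2$, $X_t=U_{t-1}$ and $q_t=X_t+q_{t-1}/2$. Fit the model with $p=1$, $q=2$ and $M_t=(1,X_t)^\top$. Then $\theta=(0,1,1/2,0)^\top$, and C1–C3 hold.

By joint normality, the population median regression of $Y_t$ on $M_t$ has coefficient $(0,1)^\top$. The regression on $(1,X_t,X_{t-1},X_{t-2})$ has coefficient $\theta^\dagger=(0,1,1/2,1/4)^\top$.

The ergodic theorem and Lipschitz continuity make averaged check losses converge uniformly on bounded sets. By convexity, $\hat a\to(0,1)^\top$ in probability, and $\ell_T/T$ then converges to a convex function with unique minimizer $\theta^\dagger$. By convexity again, any sequence $\vartheta_T$ with $\ell_T(\vartheta_T)\le\ell_T(\theta^\dagger)+o_p(T)$ converges in probability to $\theta^\dagger$.

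This applies to $\tilde\theta$. It then applies to $\hat\theta$ with pilot $\tilde\theta$ and $\lambda_T=o(\sqrt T)$, since the penalty at $\theta^\dagger$ is $O_p(\lambda_T)$. The second quantile lag is thus wrongly selected with probability tending to one.

## 4 | Conclusion

Under C1–C4 and the stated tuning rates, the corrected oracle theorem for two-step CAViaR selection follows from one expansion of an ordinary quantile regression loss and two comparisons of objective values. The same argument covers the first step, the pilot and all reweighting iterations. Like CFT's theorem, the result does not cover a first step of growing dimension, and it does not assert that cross validation produces the required tuning rates.

## Appendix A

### Proofs of Main Theorems

Besides the ergodic theorem, we use the following result of Billingsley (1961), in vector form by the Cramér–Wold device. If $\zeta_t$ is a stationary, ergodic, square integrable martingale difference sequence, then $T^{-1/2}\sum_{t=1}^T\zeta_t\xrightarrow{\mathcal L}N(0,E\zeta_1\zeta_1^\top)$. Sums over $t$ below run from a fixed index, $1$ or $m$, to $T$.

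Let $G$ be a fixed symmetric matrix and let $z_T=O_p(1)$. Call a sequence of finite random convex functions $F_T$ *$(z_T,G)$-quadratic* if, on every fixed ball,

- **(Q1)** $F_T$ has a Lipschitz constant that is $O_p(1)$;
- **(Q2)** $F_T(u)-F_T(0)=-u^\top z_T+\tfrac12u^\top Gu+o_p(1)$, uniformly in $u$.

Both properties then also hold on balls of radius $O_p(1)$, since such a ball lies in a fixed ball with probability arbitrarily close to one. The next two lemmas are proved in Appendix B.

**Lemma 1.** *Assume C1 and C2. Let the vector $W_t$ be a fixed measurable function of the past, with $E\|W_t\|^2<\infty$. Then*

$$
L_T(s)=\sum_t\big\{Q_\tau(\varepsilon_t-W_t^\top s/\sqrt T)-Q_\tau(\varepsilon_t)\big\}
$$

*is $(S_T,H)$-quadratic, where $S_T=T^{-1/2}\sum_t\psi_tW_t$ and $H=E[h_t(0)W_tW_t^\top]$. The matrix $H$ may be singular.*

**Lemma 2.** *Let $F_T$ be $(z_T,G)$-quadratic with $G$ positive definite, and fix a set $J$ of coordinates. Let $\hat u$ minimize*

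$$
V(u)=F_T(u)+\sum_jc_j|u_j+b_j|,
$$

*where $c_j\in[0,\infty]$ is random and both $c_j$ and $b_j$ may depend on $T$. Suppose that $c_j\xrightarrow{P}0$ for $j\in J$, and that $c_j\xrightarrow{P}\infty$ and $b_j=0$ for $j\notin J$. Then*

$$
\hat u_J=G_J^{-1}z_{T,J}+o_p(1),\qquad P(\hat u_{J^c}=0)\to1 .
$$

**Proof of Theorem 1.** Take $W_t=M_t$. By C4, $v_T$ minimizes $L_T$. Lemmas 1 and 2, with no penalty and with $J$ containing all coordinates, give

$$
v_T=B^{-1}T^{-1/2}\sum_t\psi_tM_t+o_p(1)=O_p(1).
$$

Substituting this into $\xi_T$ and applying the martingale central limit theorem,

$$
\xi_T=T^{-1/2}\sum_t\psi_tK_t+o_p(1)\xrightarrow{\mathcal L}N\big(0,\tau(1-\tau)\Psi\big). \tag{A1}
$$

For the second step, take

$$
W_t=(Z_t^\top,M_{t-1}^\top,\dots,M_{t-q}^\top)^\top .
$$

Let $u_\beta$ denote the last $q$ coordinates of $u$. Since $\hat q_{t-j}=q_{t-j}+M_{t-j}^\top v_T/\sqrt T$, we have the exact identity

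$$
Y_t-\hat Z_t^\top\Big(\theta+\frac u{\sqrt T}\Big)=\varepsilon_t-\frac{W_t^\top s_T(u)}{\sqrt T},\qquad
s_T(u)=\begin{pmatrix}u\\(\beta+u_\beta/\sqrt T)\otimes v_T\end{pmatrix}.
$$

Hence $F_T(u)=L_T(s_T(u))$ equals $\ell_T(\theta+u/\sqrt T)$ up to a term free of $u$.

The map $s_T$ is affine, with Lipschitz constant at most $1+\|v_T\|/\sqrt T$. Uniformly for bounded $u$, it satisfies $s_T(u)=(u^\top,(\beta\otimes v_T)^\top)^\top+o_p(1)=O_p(1)$. So $F_T$ is convex and inherits (Q1) from Lemma 1.

The upper left block of $H$ is $D$, and its upper right block maps $\beta\otimes v_T$ to $\Gamma v_T$. Thus (Q2) for $L_T$ gives, uniformly for bounded $u$,

$$
F_T(u)-F_T(0)=-u^\top T^{-1/2}\sum_t\psi_tZ_t+u^\top\Gamma v_T+\tfrac12u^\top Du+o_p(1).
$$

Using only $v_T=O_p(1)$, we have shown that

$$
F_T\ \text{is}\ (\xi_T,D)\text{-quadratic}. \tag{A2}
$$

Lemma 2 with no penalty now gives part 1, and (A1) gives part 2. □

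**Proof of Theorem 2.** The vector $\hat u=\sqrt T(\hat\theta-\theta)$ minimizes

$$
F_T(u)+\sum_jc_j|u_j+\sqrt T\theta_j|,\qquad c_j=\lambda_TT^{-1/2}|\check\theta_j|^{-\eta}.
$$

For $j\in\mathcal A$, we have $\check\theta_j\xrightarrow{P}\theta_j\ne0$, so $c_j\xrightarrow{P}0$. For $j\notin\mathcal A$, we have $\sqrt T\check\theta_j=O_p(1)$, so

$$
c_j=\lambda_TT^{(\eta-1)/2}|\sqrt T\check\theta_j|^{-\eta}\xrightarrow{P}\infty .
$$

By (A2), Lemma 2 with $J=\mathcal A$ gives the representation and sparsity. The normal limit follows from (A1). For the constrained estimator, take $c_j=0$ on $\mathcal A$ and $c_j=\infty$ off $\mathcal A$. □

**Proof of Corollary 1.** Let $u^*$ equal $D_{\mathcal A}^{-1}\xi_{T,\mathcal A}$ on $\mathcal A$ and zero elsewhere, and fix $\epsilon>0$. Call $k\ge1$ bad if $\|\sqrt T(\hat\theta^{(k)}-\theta)-u^*\|>\epsilon$ or $\hat\theta^{(k)}_{\mathcal A^c}\ne0$. Let $N$ be the first bad index, with $N=1$ if there is none. Then

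$$
\|\sqrt T(\hat\theta^{(N-1)}-\theta)\|\le\max\{\|\sqrt T(\tilde\theta-\theta)\|,\ \|u^*\|+\epsilon\}=O_p(1).
$$

Theorem 2 therefore applies with pilot $\hat\theta^{(N-1)}$ and shows that $P(N\text{ is bad})\to0$. This is the probability that any bad index exists. □

## Appendix B

### Proofs of Lemmas

**Proof of Lemma 1.** The function $L_T$ is convex. Orthogonality of martingale differences gives $E\|S_T\|^2\le E\|W_1\|^2$, so $S_T=O_p(1)$. Integrating the derivative of $y\mapsto Q_\tau(\varepsilon_t-y)$ gives Knight's identity

$$
L_T(s)=-s^\top S_T+\sum_tr_t(s),\qquad r_t(s)=\int_0^{W_t^\top s/\sqrt T}\{I(\varepsilon_t\le y)-I(\varepsilon_t\le0)\}\,dy .
$$

Fix $C$ and put $I_t=I(|\varepsilon_t|\le C\|W_t\|/\sqrt T)$. The integrand is at most $I(|\varepsilon_t|\le|y|)$ in absolute value. Hence, for $\|s\|,\|s'\|\le C$,

$$
|r_t(s)-r_t(s')|\le T^{-1/2}\|W_t\|I_t\,\|s-s'\| . \tag{B1}
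$$

So $\sum_tr_t$ is Lipschitz on this ball with constant $\kappa_T=T^{-1/2}\sum_t\|W_t\|I_t$. Since $E(I_t\mid\mathcal F_t)\le2\bar hC\|W_t\|/\sqrt T$,

$$
E\kappa_T\le2\bar hC\,E\|W_1\|^2 . \tag{B2}
$$

This proves (Q1).

Now fix $s$ in the ball. By orthogonality, (B1) with $s'=0$, and dominated convergence,

$$
E\Big(\sum_t\{r_t(s)-E[r_t(s)\mid\mathcal F_t]\}\Big)^2\le\sum_tE\,r_t(s)^2\le C^2E[\|W_1\|^2I_1]\to0 .
$$

Direct integration gives

$$
\sum_tE[r_t(s)\mid\mathcal F_t]=\frac1T\sum_t(W_t^\top s)^2\int_0^1(1-y)\,h_t\big(yW_t^\top s/\sqrt T\big)\,dy .
$$

By stationarity, C2 and dominated convergence, replacing the argument of $h_t$ by zero changes this expression by $o(1)$ in $L^1$. The ergodic theorem then shows that

$$
\Delta_T(s):=\sum_tr_t(s)-\tfrac12s^\top Hs\xrightarrow{P}0 .
$$

Finally, for a finite $\epsilon$-net $\mathcal N$ of the ball,

$$
\sup_{\|s\|\le C}|\Delta_T(s)|\le\max_{s\in\mathcal N}|\Delta_T(s)|+\epsilon(\kappa_T+C\|H\|).
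$$

Let $T\to\infty$ and then $\epsilon\to0$, using (B2). This proves (Q2). □

**Proof of Lemma 2.** Define $u^*$ by $u^*_J=G_J^{-1}z_{T,J}$ and $u^*_{J^c}=0$, and put $g=Gu^*-z_T$. Then $u^*$ and $g$ are $O_p(1)$, and $g_J=0$. We work on the event that $c_j<\infty$ for all $j\in J$. Its probability tends to one, and $V(u^*)$ is finite on it. Put

$$
\delta=\frac{\hat u-u^*}{\max\{1,\|\hat u-u^*\|\}} .
$$

The point $u^*+\delta$ lies on the segment from $u^*$ to the minimizer $\hat u$, so $V(u^*+\delta)\le V(u^*)$ by convexity. Since $\|\delta\|\le1$, (Q2) applies at both $u^*$ and $u^*+\delta$, and

$$
0\ge V(u^*+\delta)-V(u^*)\ge\tfrac12\delta^\top G\delta+\sum_{j\notin J}(c_j-|g_j|)|\delta_j|-\sum_{j\in J}c_j+o_p(1).
$$

The first sum is nonnegative with probability tending to one, and the second is $o_p(1)$. As $G$ is positive definite, $\delta=o_p(1)$. Since $\|\delta\|=\min\{1,\|\hat u-u^*\|\}$, it follows that $\hat u=u^*+o_p(1)$, which is the first claim.

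Let $u^\circ$ be $\hat u$ with its coordinates outside $J$ set to zero. Both vectors are $O_p(1)$, so $V(\hat u)\le V(u^\circ)$ and (Q1) give

$$
\sum_{j\notin J}c_j|\hat u_j|\le F_T(u^\circ)-F_T(\hat u)\le\Lambda_T\sum_{j\notin J}|\hat u_j|,\qquad \Lambda_T=O_p(1).
$$

With probability tending to one, $c_j>\Lambda_T$ for every $j\notin J$, and the inequality then forces $\hat u_{J^c}=0$. □
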